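# Cluster Specific Node Selection without Clustering: Sharp Thresholds for Mixtures of Low-Rank Network Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by the search for brain regions that relate to a trait in only some subgroups of a population, this article determines when the influential nodes of each latent cluster can be recovered in a mixture of network response regressions. We assume Gaussian edges, one predictor and a bounded number of clusters. The coefficient matrices have bounded rank, no dominant node, and nonzero eigenvalues and mutual distances of a common order $\lambda$. There are $n\gg\log p$ subjects, at most $s$ of the $p$ nodes are influential, and $n\lambda^2\gg s\log(ep/s)$. The nodes to be recovered in a cluster must not be far stronger in another cluster.

Suppose that $\lambda$ is bounded below, or that the limiting column spaces of the clusters are linearly independent and $n\lambda^4\to\infty$. Then exact recovery in cluster $h$ has the sharp minimax strength threshold $(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{n\iota_h}$, for an explicit information number $\iota_h$. With independent column spaces, hiding the labels costs only a bounded factor in sample size, even when no subject can be classified better than by chance. With dependent column spaces and $\lambda\to0$, under stronger conditions on $n$, the cost is of exact order $\lambda^{-2m}$, where $m\ge1$ is a polynomial interpolation degree.

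**Keywords:** Brain connectome data, Exact recovery, Low-rank mixture, Minimax threshold, Network node selection.

## 1 Introduction

Connectome studies record a brain network and a few scalar traits for each subject. The regions related to a trait need not be the same in everyone. Guha and Guhaniyogi (2021) address this with a Bayesian mixture of network response regressions, in which each cluster has its own low-rank coefficient matrix supported on its own nodes. Their main scientific output is a list of influential nodes for each cluster.

Their theorem, however, concerns the Hellinger convergence of the predictive density. It requires more subjects than nodes and makes no statement about the lists, which are obtained by freezing an estimated partition and fitting the model again. This leaves three questions. How strong must a node be to be attributed to the correct cluster? What does ignorance of the labels cost? Is it necessary to cluster the subjects at all?

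This article answers these questions for a bounded number of clusters of bounded rank, under the regularity conditions of Section 2 and the sample size conditions of Section 3. Theorem 3.1 gives the recovery threshold with its exact constant. When the clusters have linearly independent column spaces, it applies even as their separation $\lambda$ tends to zero, provided that $n\lambda^4\to\infty$. For two equally likely clusters with orthogonal column spaces, hiding the labels at most doubles the required sample size, although clustering may be impossible. Theorem 3.3 treats dependent column spaces with $\lambda\to0$. There the cost diverges, and we find its order.

The mechanism comes from the low-rank structure. Pooling vector responses reveals only a weighted average of the cluster effects at each coordinate. In a network, the effect of a node in a cluster is a vector lying in that cluster's column space. If these spaces are independent, the pooled row of the node splits uniquely into its cluster contributions. Once the pooled matrix is estimated, learning this splitting is a problem of fixed dimension, which second moments solve.

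The closest theory is that of Lyu and Xia (2023) for the symmetric low-rank mixture with means $\pm B$. At bounded rank and $\lambda\le1$, they show that estimation needs $n\gtrsim p/\lambda^4$, and they give evidence that polynomial time estimation needs $n\gtrsim p^2/\lambda^4$. Their two components share a column space. For independent column spaces, Lemma A.2 estimates all the matrices in polynomial time once $n\gg p/\lambda^2+1/\lambda^4$. Lyu and Xia (2022) obtain optimal clustering rates when the separation diverges. Neither article considers node selection, while Yan and Levin (2025) recover nodes when the groups are observed. For vector mixtures, Jin *et al.* (2017) study feature recovery in a symmetric two-class model, and Mazumdar and Pal (2022) give moment algorithms for the support of each component. The expression $\sqrt{2\log p}+\sqrt{2\log s}$ is familiar from the Gaussian sequence model (Butucea *et al.*, 2018). We know of no earlier sharp threshold for the nodes of latent clusters of networks.

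Several of our tools come from earlier work. Chen *et al.* (2021) estimate a joint column space from a pooled mean in mixed matrix sensing. Our unmixing step is simultaneous diagonalization (Leurgans *et al.*, 1993) in block form (De Lathauwer, 2008). The moment arguments follow Wu and Yang (2020) and Doss *et al.* (2023). Regression on membership probabilities is a form of regression calibration (Carroll *et al.*, 2006), and computing labels without the tested variable also appears in Jha *et al.* (2026).

Section 2 sets out the model, Section 3 states the results and Section 4 describes the procedure. Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 Mixtures of Network Regressions: Model and Node Information

### 2.1 Notations and Framework

We use the setting of the theoretical section of Guha and Guhaniyogi (2021), with one predictor and unit error variance. For independent subjects $i=1,\dots,n$ we observe $x_i$ and
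$$Y_{i,jl}=x_iB_{c_i,jl}+W_{i,jl},\qquad 1\le j<l\le p. \tag{1}$$
The errors are independent $N(0,1)$ variables. The label $c_i\in\{1,\dots,H\}$ is hidden, and the labels, predictors and errors are independent. The predictor has a fixed law with $|x|\le1$ and moments $\mu_j=Ex^j$, where $\mu_2>0$.

Let $b_{gk}$ be the $k$th column of the symmetric matrix $B_g$. We call $\|b_{gk}\|$ the *strength* of node $k$ in cluster $g$, and write $\bar b_k=\max_g\|b_{gk}\|$. Define
$$S_g=\{k:b_{gk}\ne0\},\qquad S_g(\rho,\kappa)=\{k:\|b_{gk}\|\ge\max(\rho,\bar b_k/\kappa)\}.$$
In a factorization $B_g=U_g\Lambda_gU_g'$ of minimal rank, $S_g$ is the set of nodes with a nonzero latent vector.

On the space $\mathbb S_d$ of symmetric matrices we use $\langle M,N\rangle=\frac12\operatorname{tr}(MN)$ and its norm $|M|$. A standard Gaussian element of $\mathbb S_d$ has variance 1 off the diagonal and 2 on it. The symbol $\|\cdot\|$ denotes Euclidean and operator norms. We obtain $M^\circ$ from $M$ by setting the diagonal to zero, and $M^{(k)}$ by also setting row and column $k$ to zero. After filling the unobserved diagonal with artificial noise, (1) reads $Y_i=x_iB_{c_i}^\circ+W_i$, with $W_i$ standard Gaussian.

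Throughout, $p$, $s\le p$ and $\lambda>0$ depend on $n$, and $n,p,s\to\infty$. We write $a\prec b$ for $a/b\to0$.

A *shape* $\theta=(\omega_g,A_g)_{g\le H}$ consists of positive weights summing to one and distinct matrices $A_g\in\mathbb S_r$ whose column spaces $\mathcal A_g$ together span $\mathbb R^r$. It is fixed and unknown. A sequence of parameters is *regular* with shape $\theta$ if the following hold.

- **(R1)** The mixture weights converge to $(\omega_g)$ and $\operatorname{rank}B_g=\operatorname{rank}A_g$. Moreover, $\max_g|B_g-\lambda VA_gV'|\prec\lambda$ for some $p\times r$ matrix $V$ with orthonormal columns.
- **(R2)** No node dominates: $\max_k\bar b_k\prec\lambda$.
- **(R3)** The set $S_1\cup\dots\cup S_H$ has at most $s$ elements.

Fixing the shape loses little. Suppose that $H$ and the ranks are bounded, the weights are bounded below, and all nonzero eigenvalues and distances $|B_g-B_f|$ are of order $\lambda$. Then (R1) holds along a subsequence.

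We call $\theta$ *independent* if $\mathcal A_1+\dots+\mathcal A_H$ is a direct sum. The node sets may still overlap. Independent centered Gaussian latent vectors, as in the prior of Guha and Guhaniyogi (2021), give column spaces that become orthogonal as the node sets grow.

### 2.2 The Information Carried by a Node

Consider the experiment $Z=x\lambda A_c+W$ in $\mathbb S_r$, with $P(c=g)=\omega_g$ and $W$ standard Gaussian. Put $\pi_g=P(c=g\mid x,Z)$ and $\Gamma_{gf}=E[x^2\pi_g\pi_f]$. For $b=(b_1,\dots,b_H)\in\mathcal A=\prod_g\mathcal A_g$, and for $h$ with $A_h\neq0$, define
$$Q_\lambda(b)=E\Big[x^2\Big\|\sum_g\pi_gb_g\Big\|^2\Big]=\sum_{g,f}\Gamma_{gf}\,b_g'b_f,\qquad \iota_h=\min\{Q_\lambda(b):b\in\mathcal A,\ \|b_h\|=1\}. \tag{2}$$
The form $Q_\lambda$ is the Fisher information for the rows of one weak node when the rest of the network is used to guess the label. The number $\iota_h$ is the least information about its row in cluster $h$ when its other rows are nuisance parameters.

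The *interpolation degree* $m(\theta)$ is the smallest $j\ge0$ for which $b=0$ is the only solution in $\mathcal A$ of
$$\sum_g\omega_gP(A_g)\,b_g=0\quad\text{for all polynomials }P:\mathbb S_r\to\mathbb R\text{ of degree at most }j. \tag{3}$$
Thus $m=0$ exactly when $\theta$ is independent, and $m\le H-1$ by Lagrange interpolation. Every intermediate value occurs. To see this, take $m+1$ distinct nonzero multiples of one matrix, give the other clusters independent column spaces, and note that (3) becomes a Vandermonde system. The mixture with means $\pm B$ has $m=1$.

## 3 Thresholds for Cluster Specific Node Selection

### 3.1 Main Results

A procedure returns an unordered list of node sets. For $A_h\ne0$, let
$$\rho_h^*=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{n\,\iota_h}}.$$

**Theorem 3.1** *Fix a shape $\theta$ and $\delta\in(0,1)$, and let the following conditions hold:*

*(i) $\log p\prec n$;*

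*(ii) $s\log(ep/s)\prec n\lambda^2$;*

*(iii) either $\theta$ is independent and $n\lambda^4\to\infty$, or $\inf_n\lambda>0$.*

*(a) Fix $\kappa\ge1$ and use the procedure of Section 4 with a sufficiently small constant $\eta$. Along every regular sequence, with probability tending to one, it returns $H$ sets which after relabeling satisfy*
$$S_h\big((1+\delta)\rho_h^*,\kappa\big)\subseteq\hat S_h\subseteq S_h$$
*for every $h$ with $A_h\neq0$. A cluster with $A_h=0$ receives the empty set.*

*(b) Fix $h$ with $A_h\ne0$. There is a constant $\kappa_0$ with the following property. For every procedure returning at most $H$ sets, there is a regular sequence with $S_h=S_h((1-\delta)\rho_h^*,\kappa_0)$ along which the probability that $S_h$ is in the list tends to zero.*

Part (a) gives exact recovery when $S_h=S_h((1+\delta)\rho_h^*,\kappa)$, and it excludes false selections without any minimum strength. Neither part imposes a minimum strength on the other clusters.

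Let $\sin\phi_h$ be the smallest distance from a unit vector of $\mathcal A_h$ to $\sum_{g\ne h}\mathcal A_g$.

**Corollary 3.2** *(a) If the labels are observed, then under (i) and (ii) alone the threshold in the sense of Theorem 3.1 is obtained by replacing $\iota_h$ with $\mu_2\omega_h$.*

*(b) For an independent shape, the factor by which hidden labels raise the critical value of $n\rho^2$, at node strength $\rho$, satisfies*
$$1\le\frac{\mu_2\omega_h}{\iota_h}\le\frac1{\omega_h\sin^2\phi_h}.$$
*The lower bound is its limit as $\lambda\to\infty$, and the upper bound is its limit as $\lambda\to0$.*

When $\lambda\to0$, any two components are at total variation distance $O(\lambda)$. Even with known parameters, no classifier then improves asymptotically on always guessing the largest cluster. The nodes of every cluster can nevertheless be recovered.

For example, take $s=p$ and two equally likely clusters with orthogonal column spaces. Let each have a positive fraction of influential nodes, all of strength $\rho$, so that $\lambda^2\asymp p\rho^2$. Throughout the range
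$$\frac1{p^2\log p}\prec\rho^2\prec\frac1p,$$
clustering is impossible. Yet the threshold sample size is $32\log p/(\mu_2\rho^2)$, against $16\log p/(\mu_2\rho^2)$ with observed labels.

Condition (ii) is close to automatic. If a positive fraction of $s$ nodes exceed the threshold, then $n\lambda^2\gtrsim s\log p$. This implies (ii) whenever $s=p^{1-o(1)}$. For smaller $s$, it is enough that the average squared strength exceed $(\rho_h^*)^2$ by a diverging factor.

The next result covers the remaining shapes and shows that their cost is unbounded.

**Theorem 3.3** *Let $m=m(\theta)\ge1$ and $\lambda\to0$. Assume $s\log(ep/s)\prec n\lambda^4$ and $\log p\prec n\lambda^{4H-2}$. There are positive constants $c_1,C_1,\kappa_0$, depending only on $\theta$ and the law of $x$, such that the following hold.*

*(a) Suppose $n\rho^2\lambda^{2m}\ge C_1\log p$ and fix $\kappa\geq1$. There is a procedure, using $H,m,\lambda,\rho,s$, a rank bound and a small tuning constant, which along every regular sequence satisfies $S_g(\rho,\kappa)\subseteq\hat S_g\subseteq S_g$ for all $g$, after relabeling, with probability tending to one.*

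*(b) Suppose $n\rho^2\lambda^{2m}\le c_1\log p$. For every procedure there is a regular sequence, with $S_g=S_g(\rho,\kappa_0)$ for all $g$, along which the list $S_1,\dots,S_H$ is recovered with probability tending to zero.*

### 3.2 The Conditions and a Bayesian Consequence

**Proposition 3.4** *Let $\theta$ be independent with at least two nonzero matrices. There is a smooth curve of independent shapes $(\omega_g,A_{g,t})$, $0\le t\le t_0$, starting at $\theta$, with the following property. Suppose $\lambda\le1$, $t=t_n\in(0,t_0]$ and $nt^2\lambda^4=O(1)$. For a suitable $V$, no procedure recovers the list of node sets consistently along both $B_g=\lambda VA_gV'$ and $B_g=\lambda VA_{g,t}V'$. Both sequences satisfy (R2) and (R3), and their nonzero strengths are at least of order $t\lambda/\sqrt s$.*

With $t$ fixed, this shows that $n\lambda^4\to\infty$ is necessary when the shape is unknown, even if all nodes are far above the threshold. With $t=(n\lambda^4)^{-1/2}\to0$ and $s\lambda^2\log p\to0$, it shows that the restriction involving $\kappa$ cannot be dropped from Theorem 3.1(a).

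Theorem 3.1 also has a consequence for posteriors. Assume (i)–(iii). Consider priors such that every sequence from their supports is regular with shape $\theta$ and has $S_h=S_h((1+\delta)\rho_h^*,\kappa)$ for all nonzero clusters. Let $\mathcal S$ be the list of node sets. When the parameter is drawn from the prior,
$$E\,\Pi(\mathcal S\mid\text{data})=E\sum_{\mathcal S'}\Pi(\mathcal S'\mid\text{data})^2\ge\Big\{E\max_{\mathcal S'}\Pi(\mathcal S'\mid\text{data})\Big\}^2. \tag{4}$$
The right side is at least $P(\hat{\mathcal S}=\mathcal S)^2\to1$. Thus the posterior concentrates on the true node sets, on average over the prior, whether or not it can learn the partition.

## 4 Computations

The procedure takes $s$, a fixed bound $\bar r\ge\sum_g\operatorname{rank}A_g$, and a small $\eta\in(0,1/4)$. Split the subjects into groups $I_1,I_2$ of size $\lfloor\eta n\rfloor$ and a remaining group $I_3$ of size $N$. If an inverse below does not exist, the output is arbitrary.

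**Step 1 (pooling).** Let $\bar Y=\sum_{I_1}x_iY_i/\sum_{I_1}x_i^2$. Let $\hat M$ be a nearest symmetric matrix with rank at most $\bar r$ and at most $s$ nonzero rows. Collect in $\hat V$ its eigenvectors with eigenvalues exceeding $\eta\|\hat M\|$ in modulus, and put $\hat A_0=\hat V'\hat M\hat V$.

**Step 2 (unmixing).** With $Z_i=\hat V'Y_i\hat V$, define an operator on symmetric matrices by
$$\hat{\mathcal K}(D)=\sum_{I_2}x_i^2\big(\langle Z_i,D\rangle Z_i-D\big)\Big/\sum_{I_2}x_i^4.$$
Let $\hat H_1$ be the number of its eigenvalues above $\eta\|\hat{\mathcal K}\|$. Draw a standard Gaussian $D$, and divide the eigenvalues of the matrix $\hat{\mathcal K}(D)\hat A_0^{-1}$ into $\hat H_1$ groups by single linkage.

Let $\hat E_g$ be the spectral projection of group $g$, let $\hat d_g$ be its mean eigenvalue, and let $\hat C_g$ be the symmetric part of $\hat E_g\hat A_0$. Set
$$\hat\omega_g=\langle\hat C_g,D\rangle/\hat d_g,\qquad\hat B_g=\hat V\hat C_g\hat V'/\hat\omega_g,$$
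and delete the eigenvalues of $\hat B_g$ below $\eta\|\hat B_g\|$ in modulus. If $1-\sum_g\hat\omega_g>\eta$, add a zero matrix with that weight.

**Step 3 (regression on membership probabilities).** For each node $k$ and each $i\in I_3$, compute probabilities that do not use the edges at $k$:
$$\hat\pi_{ig}^k\propto\hat\omega_g\exp\{-|Y_i^{(k)}-x_i\hat B_g^{(k)}|^2/2\}.$$
Let $y_{ik}$ be column $k$ of $Y_i^\circ$, and let $\hat U_g$ be an orthonormal basis of the column space of $\hat B_g$. Put
$$X_{ik}=x_i[\hat\pi_{i1}^k\hat U_1,\dots,\hat\pi_{iH}^k\hat U_H],\qquad\hat J_k=\frac1N\sum_{I_3}X_{ik}'X_{ik},\qquad(\hat\beta_{gk})_g=\hat J_k^{-1}\frac1N\sum_{I_3}X_{ik}'y_{ik}.$$

**Step 4 (selection).** With $\hat\sigma_{hk}^2=\|(\hat J_k^{-1})_{hh}\|/N$, return
$$\hat S_h=\Big\{k:\|\hat\beta_{hk}\|>(1+\eta)\hat\sigma_{hk}\sqrt{2\log p}+\eta\max_g\|\hat\beta_{gk}\|\Big\}. \tag{5}$$

For independent shapes, the procedure does not use $H$, the individual ranks or $\lambda$. When $s=p$, Step 1 is an eigendecomposition and the total cost is $O(np^2+p^3)$. For $s<p$ it searches over supports. For dependent shapes, we replace Steps 1 and 2 by the estimator in Lemma A.3, which uses $H$ and $\lambda$ and is not claimed to be fast.

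The probabilities in Step 3 cannot simply be replaced by estimated labels. Take two equally likely clusters with $|B_1^\circ|=|B_2^\circ|$, and put $\Delta=(B_1^\circ-B_2^\circ)/2$. The Bayes classifier chooses cluster 1 when $x\langle Y,\Delta\rangle>0$. Decomposing $Y$ along $\Delta$ shows that the population least squares coefficient among these subjects is
$$\frac{\psi+1}2B_1^\circ-\frac{\psi-1}2B_2^\circ,\qquad\psi=\frac{E\big|x^2|\Delta|+xG\big|}{\mu_2|\Delta|},\quad G\sim N(0,1).$$
Jensen's inequality gives $\psi>1$, so this coefficient involves the nodes of $S_2\setminus S_1$ at every separation. This is the classification bias of Bryant and Williamson (1978), expressed in terms of nodes.

## 5 Conclusion and Future Work

In a low-rank network mixture, identifying the nodes of each cluster can be much easier than identifying its subjects. Under the stated conditions, the cost of hidden labels as the separation vanishes is bounded exactly when the column spaces are independent. Otherwise it is of order $\lambda^{-2m}$.

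We have not proved a guarantee at a fixed parameter for the Dirichlet process posterior of Guha and Guhaniyogi (2021), since (4) is an average over priors on the separated class. The sharp constant remains open when $s\le p^{1-\epsilon}$ and all influential nodes are near the threshold, and in the setting of Theorem 3.3. Growing numbers of clusters, auxiliary predictors and correlated errors are also left for future work.

## A Appendix

The constants $c,C$ may depend on $\theta$, $\bar r$, the law of $x$ and, where relevant, $\inf\lambda$. The abbreviation w.h.p. means with probability tending to one, and $M^+$ is the pseudoinverse.

The projection $P_g$ on the column space of $B_g$ satisfies $\|P_ge_k\|=\|B_g^+b_{gk}\|=o(1)$ by (R1) and (R2). Since $B_{g,kk}=(P_ge_k)'b_{gk}$ and $\sum_k\|b_{gk}\|^2=O(\lambda^2)$, we have, uniformly in $k$,
$$|B_{g,kk}|\le o(1)\|b_{gk}\|,\qquad|B_g-B_g^\circ|+|B_g-B_g^{(k)}|\prec\lambda. \tag{6}$$

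**Lemma A.1** *(a) Under (iii), $c\|b\|^2\le Q_\lambda(b)\le\|b\|^2$ on $\mathcal A$.*

*(b) Let $M_g,\hat M_g\in\mathbb S_p$ be within $\epsilon\lambda$ of $\lambda VA_gV'$, and let weights $w_g,\hat w_g$ be within $\epsilon$ of $\omega_g$. Let $Y=xM_c+W$ with $P(c=g)=w_g$, and put $\hat\pi_g\propto\hat w_g\exp(-|Y-x\hat M_g|^2/2)$. As $\epsilon\to0$, both $E[x^2\hat\pi_g\hat\pi_f]$ and $E[x^2\hat\pi_g1\{c=f\}]$ equal $\Gamma_{gf}+o(1)$, uniformly in $\lambda$, $p$ and these choices.*

**Proof** (a) The upper bound follows from convexity. Since $E[\pi_g\mid x]=\omega_g$, Jensen's inequality gives
$$Q_\lambda(b)\ge\mu_2\Big\|\sum_g\omega_gb_g\Big\|^2, \tag{7}$$
which settles the independent case. For any shape, $\Gamma$ is positive definite at each $\lambda>0$, because Gaussian densities with distinct means are linearly independent. It is continuous in $\lambda$ and tends to $\mu_2\operatorname{diag}(\omega)$ as $\lambda\to\infty$. This settles the case $\inf\lambda>0$.

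(b) Given $x$ and $c=f$,
$$\log\frac{\hat\pi_g}{\hat\pi_f}=\log\frac{\hat w_g}{\hat w_f}+x\langle\hat M_g-\hat M_f,W\rangle-\frac{x^2}2\big(|\hat M_g-M_f|^2-|\hat M_f-M_f|^2\big).$$
At $\epsilon=0$ these are the log odds of $\pi$. Couple the two vectors through the same $W$, and put $t=|x|\lambda$.

If $t\le\epsilon^{-1/4}$, the log odds differ by at most $C\epsilon(1+t^2)\le C\sqrt\epsilon$ in $L^1$. The probabilities are Lipschitz functions of the log odds, so they are close as well.

If $t>\epsilon^{-1/4}$ and $g\ne f$, both log odds are Gaussian with mean at most $C-ct^2$ and standard deviation at most $Ct$. Both probability vectors are then within $Ce^{-ct^2}$ of the indicator of $f$ in $L^1$.

Finally, $E[x^2\pi_g1\{c=f\}]=\Gamma_{gf}$ by conditioning on $(x,Z)$. ∎

Call estimates $(\hat\omega_g,\hat B_g)$ a *consistent pilot* if w.h.p. they have $H$ components and, after relabeling, $\operatorname{rank}\hat B_g=\operatorname{rank}B_g$, with $\hat\omega_g-\omega_g=o_P(1)$ and $|\hat B_g-B_g|=o_P(\lambda)$.

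Let $\mathcal E$ be the set of $F\in\mathbb S_p$ with $|F|=1$, rank at most $2\bar r$ and at most $s'=\min(2s,p)$ nonzero rows. For such $F$, $|\langle F,W\rangle|$ is at most $\sqrt{\bar r}$ times the operator norm of an $s'\times s'$ principal submatrix of $W$. Each such norm exceeds $2\sqrt{s'}+t$ with probability at most $2e^{-t^2/4}$. A union bound gives
$$w:=E\sup_{F\in\mathcal E}|\langle F,W\rangle|\le C\sqrt{s\log(ep/s)}. \tag{8}$$

**Lemma A.2** *If $\theta$ is independent, (ii) holds and $n\lambda^4\to\infty$, then Steps 1 and 2 give a consistent pilot for all small $\eta$.*

**Proof** Put $M=\sum_g\omega_gB_g$. By (6) and the law of large numbers, $\bar Y-M$ is the sum of a matrix of norm $o_P(\lambda)$ and a standard Gaussian matrix divided by $(\sum_{I_1}x_i^2)^{1/2}$. The inequality $|\hat M-\bar Y|\le|M-\bar Y|$ and (8) yield
$$|\hat M-M|\le2\sup_{F\in\mathcal E}\langle F,\bar Y-M\rangle=o_P(\lambda)+O_P(w/\sqrt n)=o_P(\lambda).$$

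Write $\omega_gA_g=U_g\Lambda_gU_g'$, where $U_g$ has full column rank and $\Lambda_g$ is diagonal with entries $\pm1$. By independence, $U=[U_1,\dots,U_H]$ is invertible. So is $A_0=\sum_g\omega_gA_g$, and
$$E_g:=\omega_gA_gA_0^{-1}=U\operatorname{diag}(0,\dots,I,\dots,0)U^{-1}$$
are complementary projections.

By the Weyl and Davis–Kahan inequalities, $\hat V=VO+o_P(1)$ for an orthogonal $O$ determined by $I_1$. Step 2 is equivariant under rotations and $D$ is rotation invariant, so we may take $O=I$. Then $\hat A_0=\lambda A_0+o_P(\lambda)$. In this fixed dimension, Chebyshev's inequality gives
$$\hat{\mathcal K}=\lambda^2\sum_g\omega_g\langle A_g,\cdot\rangle A_g+o_P(\lambda^2)+O_P\{(1+\lambda)/\sqrt n\}.$$
The last term is $o_P(\lambda^2)$. The nonzero $A_g$ are linearly independent, so $\hat H_1$ equals their number w.h.p. Moreover,
$$\lambda^{-1}\hat{\mathcal K}(D)\hat A_0^{-1}=\sum_g\langle A_g,D\rangle E_g+o_P(1).$$

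For the nonzero $A_g$, the numbers $\langle A_g,D\rangle$ are almost surely distinct and nonzero. Conditioning on $D$ and using the continuity of spectral projections gives $\hat E_g\to E_g$ and $\hat d_g/\lambda\to\langle A_g,D\rangle$ in probability. These estimates are real w.h.p., since each group is closed under conjugation.

Hence $\hat C_g/\lambda\to\omega_gA_g$ and $\hat\omega_g\to\omega_g$. For small $\eta$, the final truncations find the ranks and detect a zero component if there is one. ∎

For a Gaussian vector $z$ with known covariance $\Sigma$, define Hermite tensors by $\exp(t'z-t'\Sigma t/2)=\sum_j\langle\mathrm{He}_j(z),t^{\otimes j}\rangle/j!$. They satisfy $E\,\mathrm{He}_j(z)=(Ez)^{\otimes j}$.

**Lemma A.3** *For any shape, suppose $s\log(ep/s)\prec n\min(\lambda^2,\lambda^4)$ and $n\min(1,\lambda^{4H-2})\to\infty$. There is a consistent pilot that uses only $I_1,I_2$, the values $H,\lambda,s,\bar r$ and a small $\eta$.*

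**Proof** Let $\hat V$ maximize the average of $|V_1'Y_iV_1|^2$ over $I_1$, among $p\times\bar r$ matrices $V_1$ with orthonormal columns and at most $s$ nonzero rows. Expand each square into a signal term, a cross term and a noise term.

By (8), the average cross term is $O_P(\lambda w/\sqrt n)$ uniformly in $V_1$. The noise term is a fixed number of squares $\langle F,W_i\rangle^2$ with $F\in\mathcal E$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$E\sup_{F\in\mathcal E}\Big|\Big(\sum_{I_1}\langle F,W_i\rangle^2\Big)^{1/2}-(\#I_1)^{1/2}\Big|\le Cw.$$
The average noise term is therefore a constant plus $O_P(w/\sqrt n+w^2/n)$. Using (6), the criterion is uniformly equal to
$$\text{constant}+\mu_2\sum_g\omega_g|V_1'B_gV_1|^2+o_P(\lambda^2).$$
Some feasible $V_1$ contains all the column spaces in its range. Comparing with it gives, for $\hat P=\hat V\hat V'$,
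$$|B_g-\hat PB_g\hat P|^2=|B_g|^2-|\hat V'B_g\hat V|^2=o_P(\lambda^2).$$

The atoms $\tilde A_g=\hat V'B_g^\circ\hat V/\lambda$ are therefore bounded and separated w.h.p. For $j\le2H-1$, the statistic
$$\lambda^{-j}\sum_{I_2}x_i^j\,\mathrm{He}_j(\hat V'Y_i\hat V)\Big/\sum_{I_2}x_i^{2j}$$
estimates $\sum_g\omega_g\tilde A_g^{\otimes j}$ with error $o_P(1)+O_P\{(1+\lambda^{-j})/\sqrt n\}=o_P(1)$. Fit these moments by least squares, over probability measures with at most $H$ atoms in the ball of radius $1/\eta$.

The moment map is injective on this compact set. Indeed, the difference of two such measures has at most $2H$ atoms, and a polynomial of degree $2H-1$ isolates any one of them. The inverse map is thus uniformly continuous, so the fitted weights and atoms $\hat A_g$ are consistent. Take $\hat B_g=\lambda\hat V\hat A_g\hat V'$ and delete its eigenvalues below $\eta\lambda$ in modulus. ∎

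**Lemma A.4** *Let $\|\beta_g\|\le\bar\rho\le1$ and $|x_i|\le1$, and let $(\pi_{ig})_g$ be probability vectors. Under $P_0$, let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors. Put*
$$\Lambda=\sum_i\log\sum_g\pi_{ig}e^{x_i\beta_g'\xi_i-x_i^2\|\beta_g\|^2/2},\qquad v_i=x_i\sum_g\pi_{ig}\beta_g,\qquad a^2=\sum_i\|v_i\|^2.$$
*For $0<t\le1$ and $0<\gamma\le2a$,*
$$E_0e^{(1+t)\Lambda}\le\exp\{t(1+t)a^2/2+Cn\bar\rho^4\}, \tag{9}$$
$$P_0\{\Lambda\ge a(\gamma-1)-a^2/2-Cn\bar\rho^4-2\}\ge\tfrac12e^{-\gamma^2/2-\gamma}. \tag{10}$$

**Proof** Put $d_{ig}=x_i\beta_g-v_i$, $z_{ig}=d_{ig}'(\xi_i-v_i)-\|d_{ig}\|^2/2$ and $R_i=\sum_g\pi_{ig}e^{z_{ig}}$. With $aG=\sum_iv_i'\xi_i$,
$$\Lambda=aG-a^2/2+\sum_i\log R_i.$$
For $0\le u\le2$, let $P_u$ shift each $\xi_i$ by $uv_i$, so that $dP_u/dP_0=e^{uaG-u^2a^2/2}$.

Since $\sum_g\pi_{ig}d_{ig}=0$, the sum $\sum_g\pi_{ig}z_{ig}$ is nonrandom and lies in $[-2\bar\rho^2,0]$. Jensen's inequality gives $R_i\ge e^{-2}$. The bound $|e^z-1-z|\le z^2e^{|z|}$ gives $E_u(R_i-1)^2\le C\bar\rho^4$. Also,
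$$E_uR_i=\sum_g\pi_{ig}e^{(u-1)d_{ig}'v_i}=1+O(\bar\rho^4).$$
Using $R^{-1}=1-(R-1)+(R-1)^2/R$, we conclude that $E_uR_i^2$ and $E_uR_i^{-1}$ are at most $1+C\bar\rho^4$.

Now (9) follows from $E_0e^{(1+t)\Lambda}=e^{t(1+t)a^2/2}\prod_iE_{1+t}R_i^{1+t}$.

For (10), take $u=\gamma/a$, so that $G\sim N(\gamma,1)$ under $P_u$. Markov's inequality gives $P_u(\sum_i\log R_i<-Cn\bar\rho^4-2)\le e^{-2}$. Hence, with $P_u$-probability at least $1/2$, this event fails and $|G-\gamma|\le1$. On that set $\Lambda$ satisfies the required bound, and $dP_0/dP_u\ge e^{-\gamma^2/2-\gamma}$. ∎

The lower bounds use the following family. Let $s_0\to\infty$ be a multiple of $r$, and let $O$ be an orthogonal $r\times r$ matrix. Form $V$ by stacking $s_0/r$ copies of $\sqrt{r/s_0}\,O$ above zero rows, and call the first $s_0$ nodes the *core*.

Fix $b^*\in\mathcal A$ and $\rho>0$. For a set $T$ of nodes outside the core, obtain $V_g(T)$ from $V$ by placing $(\rho/\lambda)(A_g^+b_g^*)'$ in every row of $T$. Use the weights $\omega_g$ and the matrices
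$$B_g(T)=\lambda V_g(T)A_gV_g(T)'. \tag{11}$$

**Lemma A.5** *Suppose $O=I$, $s_0\prec s$, $\|b^*\|=O(1)$, $\rho\to0$, $s_0\rho^2\prec\lambda^2$ and $n\rho^4\prec\log p$.*

*(a) Uniformly over $\#T\le2s_0$, the parameters (11) are regular. Each core strength is zero or of order $\lambda/\sqrt{s_0}$, which dominates $\rho$. A node of $T$ has strength between $\rho\|b_g^*\|$ and $2\rho\|b_g^*\|$ in cluster $g$.*

*(b) Under $T$, condition on the predictors and on the subnetworks formed by the core and $T$. For the remaining nodes $k$, the log likelihood ratios $\Lambda_k$ of $T\cup\{k\}$ to $T$ are independent copies of $\Lambda$ under $P_0$. Here $\beta_g=\rho V_g(T)b_g^*$, and the $\pi_{ig}$ are the conditional label probabilities.*

*(c) Suppose that for $T=\emptyset$ we have $a^2\le2(1-\epsilon)\log p$ w.h.p., for a fixed $\epsilon\in(0,1)$. If $T=\{k\}$ with $k$ uniform outside the core, then any list of $H$ guesses contains $k$ with probability tending to zero.*

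**Proof** (a) We have $\|V_g(T)-V\|^2=O(s_0\rho^2/\lambda^2)=o(1)$ and $V_g(T)'V_g(T)\succeq I$. Column $k\in T$ of $B_g(T)$ is $\rho V_g(T)b_g^*$. Each core column is $\lambda\sqrt{r/s_0}\,V_g(T)A_ge_j$ for some $j\le r$. The claims follow.

(b) Adding $k$ changes only the edges from $k$ to the core and $T$, whose mean in cluster $g$ becomes $x_i\beta_g$. Under $T$ these edges are pure noise, and the edge sets for different $k$ are disjoint.

(c) Condition on the predictors and the core data, whose law does not depend on $k$. Split the success event according to whether $\Lambda_k>u$. Markov's inequality with (9) bounds the first part, and a change of measure to $T=\emptyset$ bounds the second. The success probability is at most
$$\exp\{t(1+t)a^2/2+Cn\rho^4-tu\}+He^u/(p-s_0).$$
Both terms vanish for $t=\epsilon/2$ and $u=(1-\epsilon/4)\log p$. ∎

**Lemma A.6** *Let $L_g=\exp(\langle M_g,W\rangle-|M_g|^2/2)$, with $W$ standard Gaussian. For finitely many vectors $v_g$,*
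$$E\Big\|\sum_gL_gv_g\Big\|^2=\sum_{j\ge0}\frac1{j!}\Big\|\sum_gM_g^{\otimes j}\otimes v_g\Big\|^2.$$
*If $\sum_g\omega_gM_g=0$, then also $\sum_g\omega_gL_g\ge\exp(-\max_g|M_g|^2/2)$.*

**Proof** Expand $EL_gL_f=e^{\langle M_g,M_f\rangle}$ in a power series. The second claim is Jensen's inequality. ∎

### Proof of Theorem 3.1

Write $L=\sqrt{2\log p}$ and $\ell=\sqrt{2\log s}$. By Lemma A.1(a), $\iota_h\asymp1$.

**Proof of part (a):** Lemma A.2 or A.3 supplies a consistent pilot. Condition on it, on an event of probability tending to one where its relative errors are bounded by a deterministic $o(1)$. By the Davis–Kahan inequality, there are orthonormal bases $U_g$ of the column space of $B_g$ and $U_g^0$ of $\mathcal A_g$ with
$$\hat U_g=U_g+o(1)=VU_g^0+o(1).$$
Write $b_{gk}=U_g\beta_{gk}$, so that $\|\beta_{gk}\|=\|b_{gk}\|$.

By (6), Lemma A.1(b) applies to $B_g^{(k)}$ and $\hat B_g^{(k)}$. Hoeffding's inequality and (i) then show that w.h.p., uniformly in $k,g,f$,
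$$\frac1N\sum_{I_3}x_i^2\hat\pi_{ig}^k\hat\pi_{if}^k=\Gamma_{gf}+o(1),\qquad\frac1N\sum_{I_3}x_i^2\hat\pi_{ig}^k1\{c_i=f\}=\Gamma_{gf}+o(1). \tag{12}$$
Thus $\hat J_k=J+o(1)$, where $J=(\Gamma_{gf}U_g^{0\prime}U_f^0)_{g,f}$ is the matrix of $Q_\lambda$. The Schur complement formula gives $\|(J^{-1})_{hh}\|=1/\iota_h$. Consequently
$$\hat\sigma_{hk}^2=\{1+o(1)\}/(N\iota_h).$$

Let $b_{gk}^\circ$ be column $k$ of $B_g^\circ$. Then $y_{ik}=x_ib_{c_ik}^\circ+\xi_{ik}$, where $\xi_{ik}$ is centered Gaussian with covariance at most $I$ and is independent of $(x_i,c_i,Y_i^{(k)})$. By (6) and (12), block $g$ of $N^{-1}\sum_{I_3}x_iX_{ik}'b_{c_ik}^\circ$ equals
$$\sum_f\Gamma_{gf}U_g^{0\prime}U_f^0\beta_{fk}+o(1)\bar b_k.$$
Therefore, uniformly in $k$,
$$\hat\beta_{gk}=\beta_{gk}+\zeta_{gk}+o(1)\bar b_k. \tag{13}$$
Given the design for node $k$, the vector $\zeta_{gk}$ is centered Gaussian with covariance at most $\hat\sigma_{gk}^2I$.

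Gaussian concentration gives $P\{\|\zeta_{gk}\|>\hat\sigma_{gk}(\sqrt r+t)\}\le e^{-t^2/2}$. Apply it with $t=L+\sqrt L$ over all nodes, and with $t=\ell+\sqrt L$ over $S_g$. By union bounds, w.h.p.
$$\|\zeta_{gk}\|\le\hat\sigma_{gk}\{L+o(L)\}\ \text{ for all }k,\qquad\|\zeta_{gk}\|\le\hat\sigma_{gk}\{\ell+o(L)\}\ \text{ for }k\in S_g. \tag{14}$$
In particular, $\max_g\|\hat\beta_{gk}\|=\{1+o(1)\}\bar b_k+O(L/\sqrt n)$.

If $k\notin S_h$, then (13) and (14) give
$$\|\hat\beta_{hk}\|\le\{1+o(1)\}\hat\sigma_{hk}L+o(1)\max_g\|\hat\beta_{gk}\|,$$
so (5) does not select $k$. If $k\in S_h$ and $\bar b_k\le\kappa\|b_{hk}\|$, the same bounds show that $k$ is selected whenever
$$\{1-\kappa\eta-o(1)\}\|b_{hk}\|>(1+C\eta)\rho_h^*.$$
For small $\eta$, this holds when $\|b_{hk}\|\ge(1+\delta)\rho_h^*$.

**Proof of part (b):** Let $b^*$ attain the minimum in (2). It is bounded by Lemma A.1(a). Use the family (11) with $s_0\sim s/\log s$ and $\rho=a_0/\sqrt{n\iota_h}$, where
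$$a_0=\begin{cases}(1-\delta/2)L,&\ell\le\delta L/4,\\ L+(1-\delta)\ell,&\ell>\delta L/4.\end{cases}$$
In both cases $\rho\ge(1-\delta)\rho_h^*$ and $\rho^2\asymp\log p/n$. Condition (i) gives $\rho\to0$ and $n\rho^4\prec\log p$. Since $\log p\le(1+\log s)\log(ep/s)$, condition (ii) gives $s_0\rho^2\prec\lambda^2$.

Lemma A.5 therefore applies. For $\#T\le2s_0$, the parameters are regular with $S_h=S_h(\rho,\kappa_0)$ for a constant $\kappa_0$, and $S_h$ determines $T$. Moreover, $\beta_g=\rho\{Vb_g^*+o(1)\}$. Lemma A.1(b) and Chebyshev's inequality give, uniformly in such $T$,
$$a^2=n\rho^2\{Q_\lambda(b^*)+o_P(1)\}=a_0^2\{1+o_P(1)\}.$$

For those $n$ with $\ell\le\delta L/4$, Lemma A.5(c) shows that the success probability, averaged over singletons $T$, tends to zero.

For the other $n$, put each node outside the core in $T$ independently with probability $q=s_0/(p-s_0)$. Then $\#T\le2s_0$ w.h.p., and $\log q=(\ell^2-L^2)/2+o(L^2)$. Take $\gamma=(1-\epsilon)L$ with $\epsilon=\delta^3/128$.

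By Lemma A.5(b), at least $p/2$ nodes have conditionally independent chances of satisfying the event in (10). Each chance is at least $p^{-(1-\epsilon)^2-o(1)}$, so w.h.p. some node $k$ satisfies it. The log posterior odds of $T\cup\{k\}$ against the true $T$ are then at least
$$\log q+a_0\gamma-\frac{a_0^2}2-o(L^2)=\frac{\ell^2-(a_0-L)^2}2-\epsilon a_0L-o(L^2)\ge\Big(\frac{\delta^3}{64}-o(1)\Big)L^2.$$
The posterior probability of the true $T$ thus tends to zero. By (4), applied to $T$, so does the expected largest posterior probability. Any list of $H$ candidates therefore succeeds with average probability tending to zero.

In both cases, choose for each $n$ a set $T$ with $\#T\le2s_0$ that minimizes the success probability of the given procedure. This is the required sequence. ∎

### Proof of Corollary 3.2

With observed labels, compute $\hat M$ as in Step 1 within each cluster. Delete the eigenvalues below $\eta$ times the largest of these operator norms. The first paragraph of the proof of Lemma A.2 shows that this gives a consistent pilot. The proof of Theorem 3.1 now applies with label indicators in place of $\pi$ and $\hat\pi$. Then $\Gamma=\mu_2\operatorname{diag}(\omega)$ and $\iota_h=\mu_2\omega_h$, which proves (a).

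For (b), setting $b_g=0$ for $g\ne h$ gives $\iota_h\le E[x^2\pi_h^2]\le\mu_2\omega_h$. Inequality (7) gives $\iota_h\ge\mu_2\omega_h^2\sin^2\phi_h$. The limits follow because $\Gamma$ tends to $\mu_2\operatorname{diag}(\omega)$ as $\lambda\to\infty$ and to $\mu_2\omega\omega'$ as $\lambda\to0$, while $Q_\lambda$ stays uniformly positive definite on $\mathcal A$. ∎

### Proof of Theorem 3.3

**Proof of part (a):** Condition on the pilot of Lemma A.3, and keep the notation of the proof of Theorem 3.1(a). Put $\hat U=[\hat U_1,\dots,\hat U_H]$. For $i\in I_3$ and $0\le j\le m$, define
$$z_{ik}=\big(\langle\hat B_g^{(k)},Y_i\rangle/\lambda\big)_{g\le H},\qquad t_{ikj}=\lambda^{-j}x_i^{j+1}\,\mathrm{He}_j(z_{ik})\otimes\hat U'y_{ik}.$$
Given $x_i$ and $c_i=f$, the vector $z_{ik}$ is Gaussian and independent of $y_{ik}$. Its covariance is known and bounded. Its mean is $x_i\lambda\{\alpha_f+o(1)\}$, where $\alpha_f=(\langle A_g,A_f\rangle)_g$. Hence the entries of $t_{ikj}$ have variance at most $C\lambda^{-2m}$, and
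$$Et_{ikj}=\Phi_j(\beta_k)+o(1)\bar b_k,\qquad\Phi_j(\beta)=\mu_{2j+2}\sum_f\omega_f\,\alpha_f^{\otimes j}\otimes U^{0\prime}U_f^0\beta_f,$$
where $U^0=[U_1^0,\dots,U_H^0]$ and $\beta_k=(\beta_{fk})_f$.

The map $A\mapsto(\langle A_g,A\rangle)_g$ is injective on the span of the $A_g$, and $U^{0\prime}$ is injective on $\mathbb R^r$. By (3), the map $\Phi=(\Phi_0,\dots,\Phi_m)$ is therefore injective. Its smallest singular value does not depend on the choice of the orthonormal bases. The pilot and the sample moments of $x$ provide an estimate $\hat\Phi=\Phi+o_P(1)$.

Estimate each entry of $Et_{ikj}$ by the median of its averages over $\lceil16\log p\rceil$ blocks of equal size. By the Chebyshev and Hoeffding inequalities, each error exceeds $C\lambda^{-m}\sqrt{\log p/n}$ with probability at most $p^{-2}$. Solve for $\beta_k$ by least squares using $\hat\Phi$. For large $C_1$, w.h.p. and uniformly in $g,k$,
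$$\|\hat\beta_{gk}-\beta_{gk}\|\le C\lambda^{-m}\sqrt{\log p/n}+o(1)\bar b_k\le\rho/8+o(1)\bar b_k.$$

Select $k$ in cluster $g$ if $\|\hat\beta_{gk}\|>\rho/4+\eta\max_f\|\hat\beta_{fk}\|$, with $\eta\le1/(4\kappa)$. A node outside $S_g$ has $\|\hat\beta_{gk}\|\le\rho/8+o(1)(\rho+\max_f\|\hat\beta_{fk}\|)$ and is not selected. A node of $S_g(\rho,\kappa)$ exceeds the cutoff by at least $\{3/4-o(1)\}\|b_{gk}\|-13\rho/32>0$.

**Proof of part (b):** Choose a nonzero $b^*$ satisfying (3) with $j=m-1$, scaled so that its nonzero blocks have norm at least one. Increasing $\rho$ only shrinks the parameter class, so assume $n\rho^2\lambda^{2m}=c_1\log p$.

Since $m\le H-1$ and $\log p\prec n\lambda^{4H-2}$, we have $\rho\prec\lambda$ and $n\rho^4\prec\log p$. Lemma A.5 applies if $s_0\to\infty$ slowly enough. For $T=\{k\}$ we have $S_g=S_g(\rho,\kappa_0)$ for every $g$, and the list of node sets determines $k$.

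It remains to bound $a^2$ for $T=\emptyset$. Given $x$, apply Lemma A.6 with $M_g=x\lambda\{V(A_g-A_0)V'\}^\circ$, where $A_0=\sum_g\omega_gA_g$. Changing measure to the Gaussian law centered at the mixture mean gives
$$E\Big[\Big\|\sum_g\pi_{ig}b_g^*\Big\|^2\,\Big|\,x\Big]=E\,\frac{\|\sum_g\omega_gL_gb_g^*\|^2}{\sum_g\omega_gL_g}\le C\sum_{j\geq0}\frac1{j!}\Big\|\sum_g\omega_gM_g^{\otimes j}\otimes b_g^*\Big\|^2.$$
The entries of $M_g^{\otimes j}$ are polynomials of degree at most $j$ in $A_g$, so the terms with $j<m$ vanish. The right side is thus at most $C_2\lambda^{2m}$ for a constant $C_2$.

Taking $c_1=1/(2C_2)$ gives $Ea^2\le\frac12\log p$. Also $\operatorname{var}(a^2)\le C\rho^2Ea^2$, so $a^2\le\log p$ w.h.p. Lemma A.5(c), followed by the choice of a least favorable $k$ for each $n$, completes the proof. ∎

### Proof of Proposition 3.4

Take $A_1,A_2\ne0$ and write $\omega_gA_g=U_g\Lambda_gU_g'$ as in Lemma A.2. Let $u$ and $v$ be the first columns of $U_1$ and $U_2$. If their signs in $\Lambda_1$ and $\Lambda_2$ agree, replace them by
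$$(u\cos t+v\sin t,\ \ v\cos t-u\sin t).$$
Otherwise replace them by $(u\cosh t+v\sinh t,\ v\cosh t+u\sinh t)$. This defines independent shapes with $\sum_g\omega_gA_{g,t}=A_0$ for all $t$.

Since $v\notin\mathcal A_1$, we can choose $O$ with first row orthogonal to $\mathcal A_1$ but not to $v$. Form $V$ as in (11), with $s_0\sim s$ and $s_0\le s$. For small $t_0$, every strength that is nonzero at $t=0$ remains of order $\lambda/\sqrt s$. Every other strength is zero or of order $t\lambda/\sqrt s$. The nodes carrying the first row of $O$ enter $S_1$ when $t>0$, so the two lists of node sets differ.

Given $x$, the two mixtures have the same mean. Center them there and apply Lemma A.6 to the difference of their likelihood ratios. The terms $j=0,1$ vanish, and term $j\ge2$ is at most $t^2(C\lambda)^{2j}/j!$. Together with the lower bound in that lemma, this gives $\chi^2(P_t\|P_0)\le Ct^2\lambda^4$ for the laws $P_t,P_0$ of one subject.

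For any event $F$, the Cauchy–Schwarz inequality now gives
$$P_t^n(F)\le e^{Cnt^2\lambda^4}P_0^n(F)^{1/2}.$$
Let $F$ be the event that the procedure returns the list belonging to $t$. If the procedure is consistent at $t=0$, then $P_0^n(F)\to0$, and hence $P_t^n(F)\to0$. ∎
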